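\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of the Convergence Rate\\ for Sparse Local Median Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local median regression with an $\ell_1$ penalty estimates a sparse gradient without any moment condition on the response. The main theorem of Soale, Lukman and Ali gives the rate $h^2+\{s\log p/(nh^{p+2})\}^{1/2}$ for this estimator. We prove that rate by a short, self-contained argument that allows $s$ and $p$ to diverge. We expand the expected loss once, about an explicit sparse point, and bound the sampling error by a supremum that splits into scalar problems. The proof needs no population minimizer, no cone argument and no concentration inequality for suprema, and it gives a stronger bound in truncated mean square. We also state the regularity left implicit in the original theorem and show by example that it cannot be omitted.
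\end{abstract}

\section{Introduction}
In a single index model, the gradient of the conditional median is a multiple of the index vector, so estimates of this gradient can be used to select variables. Soale, Lukman and Ali \cite{SLA} base their smOPG procedure on kernel-weighted, $\ell_1$-penalized median regressions. Their main result, \cite[Theorem 2]{SLA}, is the convergence rate of one such regression.

Two lines of work lie behind that result. The bias of local polynomial quantile regression is studied in \cite{GS,FG}. Rates for $\ell_1$-penalized quantile regression, and for other Lipschitz losses, are given in \cite{BC,vdG08}. Penalized local gradient estimators have also been analyzed for the squared and logistic losses \cite{ACP,APS}. The only earlier proof of the median result that we know is the one in \cite{SLA}. It takes the bias from the first line of work and the stochastic error from the second, without reproducing either argument.

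In this paper, we prove the rate without appeal to either theory. The devices we combine are known. Subtracting a quadratic inside a Rademacher supremum is the offset method of Liang, Rakhlin and Sridharan \cite{LRS}. The proof of Proposition~\ref{prop} is the usual symmetrization and contraction argument \cite{LT}, with an additive term as in Meir and Zhang \cite{MZ}. The resulting sum is familiar from the risk of soft thresholding \cite{DJ,OH}. Shrinking the estimator toward its target by convexity is a device of van de Geer \cite{vdG07,vdG08}, whose proofs are the closest to our treatment of the sampling error. Our contribution is to choose the center and the offset so that the remaining steps of the usual proof become unnecessary.

Section~\ref{sec:case} explains these two choices. Section~\ref{sec:model} defines the estimator, Section~\ref{sec:theory} states the conditions and results, and Section~\ref{sec:end} concludes. The proofs and two counterexamples are in the Appendix.

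We write $\|\cdot\|_k$ for the $\ell_k$-norm of a vector, $\|\cdot\|_{L^k}$ for the $L^k$-norm of a random variable, and $y_+=\max(y,0)$. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $n,h,s$ or $p$. The value of $C$ may change from line to line.

\section{The Case for an Explicit Center}\label{sec:case}
The argument in \cite{SLA} splits the error at the slope $b_h$ that minimizes the expected local loss. Carrying it out involves three tasks. One must locate $b_h$, which is defined only implicitly; in \cite{GS} this is done through the implicit function theorem. One must place the estimation error in a sparse cone, although nothing forces $b_h$ to be sparse. Finally, the sample loss is piecewise linear, so population curvature can be used only after a uniform deviation bound over that cone.

We instead center at the true gradient, which is sparse, and add to the true intercept the classical bias term of local linear smoothing \cite{FGij}. The quadratic part of the approximation error is then even and has mean zero under the kernel, so it is orthogonal to every affine function. A single expansion now gives both the curvature and the $h^2$ bias.

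For the sampling error, we move the penalty and half of the curvature inside the supremum. The supremum can then be taken over the whole parameter space, and after contraction it can be computed exactly, one coordinate at a time. Only its expectation is needed.

\section{Model and sample-level estimation}\label{sec:model}
Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\R^p\times\R$, where
\[
Y=m(X)+\epsilon,\qquad m(x)=g(\beta^\top x),\qquad \|\beta\|_2=1 .
\]
Put $\A=\{j:\beta_j\ne0\}$ and $s=|\A|$. We take $p\ge2$, so that $\log p>0$. The following two assumptions are those of \cite{SLA}.

\begin{assumption}\label{a1}
Given $X$, the error $\epsilon$ has median zero.
\end{assumption}

\begin{assumption}\label{a2}
On $\mathrm{Supp}(X)$, the function $m$ is continuously differentiable, and $\epsilon$ has a conditional density $f(t\mid x)$, continuous near $t=0$, with $f(0\mid x)\gtrsim1$.
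\end{assumption}

Fix a point $x_0$. The target is $b_0=\nabla m(x_0)=g'(\beta^\top x_0)\beta$, which vanishes off $\A$. With $K_h(z)=h^{-p}K(z/h)$ and $W_i=K_h(X_i-x_0)$, let $(\hat a,\hat b)$ be any measurable minimizer of
\begin{equation}\label{eq:est}
\frac1n\sum_{i=1}^n W_i\,\bigl|Y_i-a-b^\top(X_i-x_0)\bigr|+\lambda_n\|b\|_1 .
\end{equation}

\section{Theoretical properties}\label{sec:theory}
Let $U$ be a random vector with density $K$, and put $M=\E(UU^\top)$. We number the first six conditions as in \cite{SLA} and omit the parts that we do not need.

\begin{itemize}
\item[(C1)] $\mathrm{Supp}(X)$ is a convex subset of $[-C,C]^p$ with $x_0$ in its interior.
\item[(C2)] The first three derivatives of $m$ along $\beta$ are continuous and bounded on $\mathrm{Supp}(X)$. For some constant $t_0>0$, both $f(t\mid x)$ and $\partial_tf(t\mid x)$ are bounded on $|t|\le t_0$.
\item[(C3)] $K$ is an even density. The quantities $K$, $\|\nabla K\|_2$, $\sup_{\|v\|_2=1}\E(v^\top U)^6$ and the condition number of $M$ are bounded.
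\item[(C4)] $h\to0$.
\item[(C5)] $s\log p/(nh^{p+2})\to0$.
\item[(C6)] For some constants $\kappa_0,c_0>0$, we have $\E[W_1\{\delta^\top(X_1-x_0)\}^2]\ge\kappa_0h^2\|\delta_\A\|_2^2$ whenever $\|\delta_{\A^c}\|_1\le c_0\|\delta_\A\|_1$.
\item[(C7)] $X$ has a bounded density $f_X$. The function $q(x)=f_X(x)f(0\mid x)$, set to zero off the support, satisfies $\mathrm{Var}\{q(x_0+hU)\}\lesssim h^2$.
\end{itemize}

Three points of comparison with \cite{SLA} should be noted. First, (C6) is printed there without the factor $h^2$. Our version is weaker, and it has the scaling used in the proof given there.

Second, \cite{SLA} lets $s$, and hence $p$, diverge without saying how the bounds depend on $p$. Conditions (C1)--(C3) specify what we take to be uniform. For a fixed distribution and kernel they add nothing, since $M$ is then a fixed positive definite matrix. The Gaussian kernel of \cite{SLA} satisfies (C3) uniformly in $p$, with condition number one.

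Third, (C7) is not listed in \cite{SLA}, although the proof there uses a bounded design density and quotes an $O(h^2)$ bias, which requires smoothness of $q$. For a fixed distribution and kernel, the variance bound holds whenever $|q(x)-q(x_0)|\lesssim\|x-x_0\|_2$ near $x_0$. In particular, it holds under the customary Assumptions X and F of \cite{GS}. The examples in the Appendix show that the rate can fail if either this variance bound or the bound on the condition number is removed.

\subsection{Fluctuations of a penalized loss}
The following inequality is our only tool for handling a supremum.

\begin{proposition}\label{prop}
Let $(\ell_i,v_i)$, $i=1,\ldots,n$, be independent pairs, where $v_i$ is a bounded random vector in $\R^d$ and $\ell_i$ is a random function on $\R^d$ with $\ell_i(0)=0$ and $|\ell_i(\theta)-\ell_i(\theta')|\le|v_i^\top(\theta-\theta')|$. Let $\xi=2\sum_i\sigma_iv_i$, where the $\sigma_i$ are uniform random signs, independent of each other and of the pairs. Then, for $\mu\ge0$ and $\kappa>0$,
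\[
\E\sup_{\theta\in\R^d}\Bigl[\sum_{i=1}^n\{\E\ell_i(\theta)-\ell_i(\theta)\}-\mu\|\theta\|_1-\kappa\|\theta\|_2^2\Bigr]
\le\frac1{4\kappa}\sum_{j}\E(|\xi_j|-\mu)_+^2 .
\]
\end{proposition}

\subsection{Convergence rate of the penalized slope}

\begin{theorem}\label{thm}
Let Assumptions \ref{a1}--\ref{a2} and \textup{(C1)--(C7)} hold. Fix any constants $0<c_1\le c_2$, and let $\lambda_n$, which may depend on the data, lie between $c_1$ and $c_2$ times $(h^{2-p}\log p/n)^{1/2}$. Then, for all large $n$,
\begin{equation}\label{eq:mse}
\E\min\bigl\{\|\hat b-b_0\|_2^2,\,1\bigr\}\lesssim h^4+\frac{s\log p}{nh^{p+2}} .
\end{equation}
In particular,
\begin{equation}\label{eq:rate}
\|\hat b-b_0\|_2=O_p\Bigl\{h^2+\Bigl(\frac{s\log p}{nh^{p+2}}\Bigr)^{1/2}\Bigr\}.
\end{equation}
\end{theorem}

\noindent Equation \eqref{eq:rate} is the conclusion of \cite[Theorem 2]{SLA}. Since $c_1$ may be arbitrarily small, the theorem covers every penalty of the order stated there, whether or not it dominates the score.

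\begin{remark}
The algorithm in \cite{SLA} normalizes the weights to sum to one. This multiplies $\lambda_n$ in \eqref{eq:est} by $\bar W=n^{-1}\sum_iW_i$. We have $\mathrm{Var}(\bar W)\lesssim1/(nh^p)\to0$, and $1\gtrsim\E\bar W\gtrsim\E q(x_0+hU)\gtrsim1$ by Step 1 of the proof. Thus $\bar W$ lies between two positive constants with probability tending to one, and \eqref{eq:rate} holds for normalized weights too.
\end{remark}

\section{Conclusion}\label{sec:end}
The rate of the penalized local median slope follows from one expansion of the expected loss, one scalar moment bound, and convexity. Our result concerns a single target point, as does the theorem it reproves. The support recovery statement in \cite[Proposition 1]{SLA} rests on separate high-level assumptions about the aggregated errors, and we have not tried to verify them.

\appendix
\section*{Appendix of Proofs}

\begin{proof}[Proof of Proposition \ref{prop}]
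We replace the terms $\E\ell_i(\theta)-\ell_i(\theta)$ by $2\sigma_iv_i^\top\theta$ one at a time, and check that the expected supremum never decreases. Fix $i$, condition on the variables with other indices, and drop the subscript. Collect all other terms into $B(\theta)$. The functional $\Phi(\varphi)=\sup_\theta\{B(\theta)+\varphi(\theta)\}$ is convex, and the quadratic term makes it finite for Lipschitz $\varphi$. If $\ell'$ is an independent copy of $\ell$, convexity gives
\[
\E\Phi(\E\ell-\ell)\le\E\Phi(\ell'-\ell)\le\tfrac12\E\{\Phi(2\ell)+\Phi(-2\ell)\}.
\]
By the Lipschitz condition, and then by symmetry in $\theta$ and $\theta'$,
\[
\Phi(2\ell)+\Phi(-2\ell)\le\sup_{\theta,\theta'}\bigl\{B(\theta)+B(\theta')+2|v^\top(\theta-\theta')|\bigr\}
=\Phi(2v^\top\cdot)+\Phi(-2v^\top\cdot).
\]
This justifies the replacement. After $n$ replacements the supremum is
\[
\sum_j\sup_{\theta_j\in\R}\bigl(\xi_j\theta_j-\mu|\theta_j|-\kappa\theta_j^2\bigr)=\frac1{4\kappa}\sum_j(|\xi_j|-\mu)_+^2 .\qedhere
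\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Take $n$ large. Put $\gamma=g''(\beta^\top x_0)/2$ and $a_*=m(x_0)+\gamma h^2\beta^\top M\beta$, and use the coordinates
\[
\theta=(\theta_0,\delta)=\bigl(a-a_*,\,h(b-b_0)\bigr)\in\R^{1+p}.
\]
With $D_i=(1,(X_i-x_0)/h)$ and $e_i=Y_i-a_*-b_0^\top(X_i-x_0)$, define
\[
\ell_i(\theta)=n^{-1}W_i\bigl(|e_i-\theta^\top D_i|-|e_i|\bigr),\qquad L(\theta)=\sum_i\E\ell_i(\theta).
\]

\medskip\noindent\emph{Step 1: the expected loss.}
We show that there are constants $\kappa,\rho>0$ such that
\begin{equation}\label{eq:growth}
L(\theta)\ge2\kappa\|\theta\|_2^2-Ch^3\|\theta\|_2\qquad\text{for }\|\theta\|_2\le\rho .
\end{equation}
Let $T=\theta_0+\delta^\top U$ and $Q=\gamma\{(\beta^\top U)^2-\beta^\top M\beta\}$. Since $Q$ is centered and even in $U$, we have $\E(TQ)=0$. Let $r=m(x_0+hU)-a_*-hb_0^\top U$ when $x_0+hU\in\mathrm{Supp}(X)$, and $r=h^2Q$ otherwise. Taylor's formula for $g$ gives $|r-h^2Q|\lesssim h^3|\beta^\top U|^3$. Hence, by (C3),
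\begin{equation}\label{eq:moments}
\|T\|_{L^6}\lesssim\|\theta\|_2,\qquad \|r\|_{L^3}\lesssim h^2,\qquad |\E(Tr)|\lesssim h^3\|\theta\|_2 .
\end{equation}

By Assumption \ref{a1} and (C2),
\[
\E\{\mathrm{sign}(t-\epsilon)\mid X=x\}=2f(0\mid x)\,t+O(t^2).
\]
This holds for all real $t$, since for $|t|>t_0$ it follows from boundedness. Apply it to the identity $|\epsilon+r-T|-|\epsilon+r|=\int_{-r}^{T-r}\mathrm{sign}(t-\epsilon)\,dt$, after the change of variables $x=x_0+hu$ in $L$. With $q_h=q(x_0+hU)$ and $\bar q=\E q_h\lesssim1$, we obtain
\begin{align}
L(\theta)&=\E\{q_h(T^2-2Tr)\}+O\bigl(\E\{|T|^3+|T|r^2\}\bigr)\notag\\
&=\bar q\,(\theta_0^2+\delta^\top M\delta)+O\bigl(\|\theta\|_2^3+h\|\theta\|_2^2+h^3\|\theta\|_2\bigr).\label{eq:expand}
\end{align}
The second line uses \eqref{eq:moments}, H\"older's inequality, and $\|q_h-\bar q\|_{L^2}\lesssim h$ from (C7).

Now apply (C6) to the $j$th coordinate vector, for some $j\in\A$. By Assumption \ref{a2},
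\[
\kappa_0\le\E\{f_X(x_0+hU)U_j^2\}\lesssim\E(q_hU_j^2)=\bar qM_{jj}+O(h).
\]
By (C3), both $\bar q$ and the least eigenvalue of $\bar qM$ are therefore bounded away from zero. So \eqref{eq:expand} gives \eqref{eq:growth} when $\rho$ and $h$ are small.

\medskip\noindent\emph{Step 2: the sampling error.}
Put $N=nh^p$, $\mu=c_1(\log p/N)^{1/2}$, and
\[
G=\sup_\theta\Bigl\{L(\theta)-\sum_i\ell_i(\theta)-\mu\|\theta\|_1-\kappa\|\theta\|_2^2\Bigr\}.
\]
We show that $\E G\lesssim\mu^2$ by applying Proposition \ref{prop} with $v_i=W_iD_i/n$.

We first bound the variance of $\xi_j$, $0\le j\le p$. Write $u_0=U_0=1$. The vector field $K(u)^2u_j^2\,u$ on $\R^p$ and its divergence are integrable by (C3), so the divergence has integral zero. Since $\mathrm{div}(u_j^2u)\ge pu_j^2$, this gives
\begin{equation}\label{eq:var}
\E\xi_j^2\lesssim\frac1N\int K^2u_j^2\,du
\le\frac2{Np}\int Ku_j^2\,|u^\top\nabla K|\,du
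\lesssim\frac{\E(U_j^2\|U\|_2)}{Np}\lesssim\frac1{N\sqrt p}.
\end{equation}

Take $t=2\log p/\mu\asymp(N\log p)^{1/2}$. By (C1) and (C3), the independent symmetric summands of $t\xi_j$ are bounded by $Ct/(Nh)$, which tends to zero by (C5). As $\cosh y\le1+y^2$ for $|y|\le1$, it follows that
\[
\E e^{\pm t\xi_j}\le\exp(t^2\E\xi_j^2)\le\exp(C\log p/\sqrt p)\lesssim1 .
\]
Proposition \ref{prop} and the inequality $y_+^2\le e^y$ now give
\begin{equation}\label{eq:G}
4\kappa\,\E G\le t^{-2}e^{-t\mu}\sum_{j=0}^p\E e^{t|\xi_j|}
\le\frac{\mu^2}{p^2}\sum_{j=0}^p\E e^{t|\xi_j|}\lesssim\mu^2 .
\end{equation}

\medskip\noindent\emph{Step 3: convexity.}
Up to an additive constant, the criterion \eqref{eq:est} is the convex function
\[
F(\theta)=\sum_i\ell_i(\theta)+\frac{\lambda_n}h\bigl(\|hb_0+\delta\|_1-\|hb_0\|_1\bigr),\qquad F(0)=0 .
\]
Because $b_0$ vanishes off $\A$,
\[
\|hb_0+\delta\|_1-\|hb_0\|_1\ge\|\delta\|_1-2\|\delta_\A\|_1\ge\|\theta\|_1-3\sqrt s\,\|\theta\|_2 .
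\]
Also $\mu\le\lambda_n/h\le(c_2/c_1)\mu$. The definition of $G$ and \eqref{eq:growth} thus give
\[
F(\theta)\ge\kappa\|\theta\|_2^2-C(h^3+\sqrt s\,\mu)\|\theta\|_2-G\qquad\text{for }\|\theta\|_2\le\rho .
\]
Let $\hat\theta$ correspond to $(\hat a,\hat b)$, and let $\tilde\theta$ be the point of the segment $[0,\hat\theta]$ with norm $\min\{\|\hat\theta\|_2,\rho\}$. By convexity, $F(\tilde\theta)\le0$. Once $h\le\rho$, we conclude that
\[
h^2\min\bigl\{\|\hat b-b_0\|_2^2,1\bigr\}\le\|\tilde\theta\|_2^2\lesssim h^6+s\mu^2+G .
\]
Taking expectations proves \eqref{eq:mse}. Its right side tends to zero, so Markov's inequality gives \eqref{eq:rate}.
\end{proof}

\begin{remark}
The bound on $\nabla K$ is used only in \eqref{eq:var}, where it allows a small $c_1$ when $p\to\infty$. Without it we still have $\E\xi_j^2\lesssim1/N$, so $\E e^{\pm t\xi_j}\le p^{C/c_1^2}$ with $C$ independent of $c_1$. Hence \eqref{eq:G} and the theorem also hold for nonsmooth kernels, provided that $p$ is bounded or $c_1^2\ge C$.
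\end{remark}

\section*{Additional Examples}
These examples concern the hypotheses and play no part in the proof. Let $x_0=0$, and let $\epsilon$ be uniform on $[-1,1]$ and independent of $X$. Let $\zeta_1,\zeta_2,\ldots$ be independent with a common even, compactly supported, $C^1$ density $k\le1/2$, and put $\nu_\alpha=\E|\zeta_1|^\alpha$. In both examples $K$ has compact support, $\A=\{1\}$ and $b_0=0$. Only the values of $f_X$ near the origin matter, so $X$ can be taken to be standardized.

For now, fix $p$, let constants depend on it, and take $h=n^{-1/(p+7)}$. Let $(a_h,b_h)$ minimize $\E[K_h(X)\{m(X)-a-b^\top X\}^2]$. Since $\E|\epsilon-t|=(1+t^2)/2$ for $|t|\le1$, centering at $(a_h,b_h)$ gives $L(\theta)=\frac12\E\{W_1(\theta^\top D_1)^2\}$ for small $h$ and $\theta$. Thus \eqref{eq:growth} holds without its linear term. Steps 2 and 3, with $\A$ replaced by $\{1,\ldots,p\}$, then give $\hat b=b_h+O_p(h^{5/2})$, whereas \eqref{eq:rate} would give $\hat b=O_p(h^2)$.

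\begin{enumerate}
\item[I.] \emph{The variance bound in} (C7). Let $p=2$, $K(u)=k(u_1)k(u_2)$ and $m(x)=x_1^2$. Let $f_X$ be continuous and positive on a closed rectangle, and proportional to $1+\mathrm{sign}(x_1)|x_1|^{1/2}$ near the origin. All the other conditions hold, and
\[
b_{h,1}=h^{3/2}\,\frac{\nu_{7/2}-\nu_2\nu_{3/2}}{\nu_2-h\nu_{3/2}^2}.
\]
The numerator is $\mathrm{Cov}(|\zeta_1|^2,|\zeta_1|^{3/2})>0$. The error therefore has exact order $h^{3/2}$, and \eqref{eq:rate} fails.

\item[II.] \emph{The condition number in} (C3). Let $m(x)=x_1^3$, let $f_X=1$ near the origin, and let $K$ be the density of $(\zeta_1,(\zeta_1^3+\zeta_2)/p,\zeta_3,\ldots,\zeta_p)$. With constants independent of $p$, both $K$ and $\|\nabla K\|_2$ are $O(p^22^{-p})$, the sixth moments in (C3) are bounded, and $\delta^\top M\delta\gtrsim\delta_1^2$. For small $h$, (C6) follows, and the variance in (C7) is zero. If $w>0$ is the residual variance in the linear regression of $\zeta_1^3$ on $\zeta_1$, then
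\[
b_{h,2}=ph^2\,\frac{w}{w+\nu_2}.
\]
Now let $p\to\infty$ slowly enough with $n$. Every condition holds except the bound on the condition number, and the rate in \eqref{eq:rate} is of order $h^2$. Yet $\|\hat b-b_0\|_2/h^2\to\infty$ in probability.
\end{enumerate}

\end{document}
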